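# Continuous and Smooth Extensions of Utility Functions from Arbitrary Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Chebotarev, a function on a subset $P$ of $\mathbb R^k$ has a strictly increasing extension to $\mathbb R^k$ exactly when it is separably increasing. We show that a semicontinuous form of this condition, which is necessary for continuity, yields a continuous strictly increasing extension that is real analytic off the closure of $P$. Together with a local condition at the points of that closure, it characterizes the existence of a $C^m$ extension with positive partial derivatives, for every $1\le m\le\infty$. The continuous criterion and an explicit formula hold on every perfectly normally preordered space that has a continuous utility function, with no separability assumption. Chebotarev's criterion is the discrete case. In a separable infinite-dimensional $L^p$ space, a continuous strictly increasing extension, when one exists, can always be chosen $C^m$ wherever its values are not forced if and only if $m<p$. Compact sets, and compact Pareto sets in particular, are also treated.

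## 1. Introduction

Let the utilities of some alternatives be known, and let these alternatives form a set $P\subseteq\mathbb R^k$. Chebotarev (2005) proved that such data extend to a strictly increasing function on $\mathbb R^k$ if and only if they are *separably increasing*. His extensions are in general discontinuous, and he asked when continuous ones exist and how to construct them. Existence was later settled for closed or compact $P$ in several classes of spaces (see Section 4). Those results give continuity, whereas marginal analysis needs derivatives.

We determine how regular the extension can be. In $\mathbb R^k$, once a continuous strictly increasing extension exists, there is one that is real analytic off the closure of $P$. Smoothness of any order across $P$, with positive marginal utilities, is then a purely local matter. These results are stated in Section 2 and applied to Pareto sets and budget sets in Section 3.

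Section 5 gives a theorem for topological preordered spaces which contains both Chebotarev's criterion and its continuous counterpart. It also identifies the separable ordered Banach spaces in which smoothing is possible. In $\ell^2$, one derivative can always be had off the set of forced values, but two cannot.

## 2. Definitions and main results

For $x,y\in\mathbb R^k$, write $x\le y$ if $x_i\le y_i$ for all $i$, and $x<y$ if in addition $x\ne y$. Put $\mathbf 1=(1,\dots,1)$. A function $F$ is *nondecreasing* if $x\le y$ implies $F(x)\le F(y)$, and *strictly increasing* if $x<y$ implies $F(x)<F(y)$. We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=\operatorname{dist}(x,\emptyset)=+\infty$.

Let $P\subseteq\mathbb R^k$ be arbitrary, let $Q$ be its closure, and let $f:P\to\mathbb R$. Set

$$a(x)=\sup\{f(p): p\in P,\ p\le x\},\qquad b(x)=\inf\{f(p):p\in P,\ p\ge x\}.\tag{1}$$

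The function $f$ is *separably increasing* if $x<y$ implies $a(x)<b(y)$. A continuous nondecreasing extension must lie between the tighter bounds

$$\overline a(x)=\lim_{\varepsilon\downarrow0}a(x+\varepsilon\mathbf 1),\qquad \underline b(x)=\lim_{\varepsilon\downarrow0}b(x-\varepsilon\mathbf 1).\tag{2}$$

**Definition 1.** The function $f$ is *strongly separably increasing* if

- $\overline a(x)<+\infty$, $\ \underline b(x)>-\infty$ and $\overline a(x)\le\underline b(x)$ for all $x$;
- $x<y$ implies $\overline a(x)<\underline b(y)$.

This condition is stronger than Chebotarev's even for closed discrete $P$. Let $P\subset\mathbb R^2$ consist of the points $p_n=(1/n,-n)$ and $q_n=(-1/n,n)$, $n\ge1$, with $f(p_n)=1+1/n$ and $f(q_n)=-1/n$. No $p_n$ is comparable with any $q_j$, and $f$ is separably increasing. However, $\overline a(0)=1>0=\underline b(0)$, so every nondecreasing extension jumps at the origin.

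For a strongly separably increasing $f$ and $t\in\mathbb R$, put

$$A_t(x)=\min\big\{1,\operatorname{dist}(x,\{\overline a\ge t\})\big\},\qquad B_t(x)=\min\big\{1,\operatorname{dist}(x,\{\underline b\le t\})\big\}.\tag{3}$$

For $0<\lambda<1$, define

$$S(x,\lambda)=\tan\left(\int_{-\infty}^{\infty}\frac{\lambda B_t(x)}{\lambda B_t(x)+(1-\lambda)A_t(x)}\,\frac{dt}{1+t^2}-\frac\pi2\right).\tag{4}$$

For each $x$, the denominator vanishes for at most one $t$.

**Theorem 1.** *For any $P\subseteq\mathbb R^k$ and $f:P\to\mathbb R$, the following are equivalent:*

*(a) $f$ has a continuous strictly increasing extension to $\mathbb R^k$;*

*(b) $f$ is strongly separably increasing;*

*(c) $f$ has a continuous strictly increasing extension to $\mathbb R^k$ which is real analytic, with positive partial derivatives, on $\mathbb R^k\setminus Q$.*

*In this case $F(x)=S(x,u(x))$ is an extension as in (a) for every continuous strictly increasing $u:\mathbb R^k\to(0,1)$.*

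The next theorem shows that no further global obstruction appears at any order of smoothness.

**Theorem 2.** *Let $P\subseteq\mathbb R^k$, $f:P\to\mathbb R$ and $1\le m\le\infty$.*

*(a) The function $f$ has a strictly increasing extension $F\in C^m(\mathbb R^k)$ if and only if it is strongly separably increasing and extends to a $C^m$ function $g$ with nonnegative partial derivatives on some open neighborhood of $Q$.*

*(b) The function $f$ has an extension $F\in C^m(\mathbb R^k)$ with everywhere positive partial derivatives if and only if it is strongly separably increasing and each $q\in Q$ has the following property: some $C^m$ function on an open neighborhood $V$ of $q$ agrees with $f$ on $P\cap V$ and has positive partial derivatives at $q$.*

*In both cases $F$ can be chosen real analytic, with positive partial derivatives, off $Q$. In (a), it can also be given the same derivatives of order at most $m$ as $g$ on $Q$.*

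Combined with the extension theorem of Whitney (1934), Theorem 2 gives a test for data that include derivatives. A Whitney field of order $m$ on a closed set comes from a $C^m$ function on $\mathbb R^k$ with positive partial derivatives if and only if its first-order terms are positive and its zeroth-order term is strongly separably increasing. When only values are given and $m$ is finite, the Taylor polynomials available at $q$ in (b) are described by Fefferman (2006).

Part (a) allows derivatives to vanish. It reduces that case to a neighborhood of $Q$ but does not by itself give a test in terms of the data. Corollary 2 gives such a test for a class of sets. Analyticity across $Q$ cannot be demanded, as $f(x)=1/(2-x)$ on $[0,1]$ shows.

## 3. Functions on Pareto sets and order-convex sets

A *Pareto set* contains no two points $x<y$, so every function on it is strictly increasing.

**Corollary 1.** *Let $P\subset\mathbb R^k$ be a compact Pareto set.*

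*(a) Every continuous function on $P$ has a continuous strictly increasing extension to $\mathbb R^k$ that is real analytic off $P$.*

*(b) Let $1\le m\le\infty$. The restrictions to $P$ of all functions in $C^m(\mathbb R^k)$ have $C^m$ extensions with positive partial derivatives if and only if $P$ lies, near each of its points, in the zero set of a $C^m$ function with positive partial derivatives.*

A set $P$ is *order-convex* if $p\le x\le q$ and $p,q\in P$ imply $x\in P$. Pareto sets, boxes and budget sets are examples.

**Corollary 2.** *Let $P\subset\mathbb R^k$ be nonempty, compact, semialgebraic and order-convex, and let $g\in C^\infty(\mathbb R^k)$. There is a strictly increasing $F\in C^\infty(\mathbb R^k)$ with the same values and derivatives as $g$ on $P$ if and only if $g$ is strictly increasing on $P$ and, for every $n\ge1$, there is $C_n$ such that*

$$\partial_i g(x)\ge-C_n\operatorname{dist}(x,P)^n\quad\text{for all } i \text{ and all } x \text{ with }\operatorname{dist}(x,P)\le1.\tag{5}$$

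## 4. Relation to earlier extension theorems

The theory of continuous nondecreasing extensions goes back to Nachbin (1965); see Minguzzi (2013) for developments and Ok (2023) for the Lipschitz case. The strict problem without topology was solved by Chebotarev (2005) and, for preorders, by Chebotarev (2023).

The closest work is that of Hüsseinov. He characterized continuous strictly increasing extendibility from closed subsets of $\mathbb R^k$ (Hüsseinov, 2010) and of normally preordered, order-separable spaces (Hüsseinov, 2021). Definition 1 is in substance his condition, and the equivalence of (a) and (b) in Theorem 1 is only a mild extension of his result. Evren and Hüsseinov (2021) treated compact sets, both for translation invariant preorders on a class of topological vector spaces and in locally compact second countable spaces. Bosi and Zuanon (2023) related extension from compact sets to multi-utility representations on locally compact $\sigma$-compact spaces.

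The present paper adds formula (4) and the smoothness results. In addition, Theorem 3 below needs no separability, and Theorem 4 applies to every Hausdorff space.

Several devices are borrowed. Weighting two bounds by a utility function $u$ is Chebotarev's idea, and the quotient in (4) is a weighted Urysohn function. The partition of unity in Lemma 3 and the stepwise argument in Corollary 3 follow the theory of smooth functions on Banach spaces (Kurzweil, 1954; Bonic and Frampton, 1966). Wells (1973) used the coordinate cone of $\ell^2$ as an obstacle to extension with bounded derivatives. Regularized maxima are standard, and smoothing of monotone functions is studied in the theory of time functions (Bernard and Suhr, 2018). The flat correction in Corollary 2 parallels one used for convex functions by Azagra and Mudarra (2019).

## 5. Extension on general preordered spaces

Let $X$ be a topological space with a preorder $\le$. Now $x<y$ means that $x\le y$ and $y\not\le x$, and a strictly increasing function is also required to be nondecreasing. Such a function on $X$ is called a *utility function*. An *upper set* contains, with each point, all points above it, and *lower sets* are defined dually.

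For $f:P\to\mathbb R$, let $\overline a:X\to[-\infty,+\infty]$ be the infimum of all upper semicontinuous nondecreasing functions that majorize $f$ on $P$. It is the least such function. Define $\underline b$ dually. Definition 1 then makes sense in $X$.

For the discrete topology, $\overline a=a$ and $\underline b=b$. In a normed space preordered by a convex cone,
$$\overline a(x)=\lim_{\varepsilon\downarrow0}\ \sup_{\|z-x\|<\varepsilon}a(z),$$
because the right side is the least upper semicontinuous majorant of $a$ and is nondecreasing by translation invariance. In $\mathbb R^k$ this agrees with (2).

**Definition 2.** The space $X$ is *perfectly normally preordered* if each closed upper set is the zero set of a continuous nonincreasing function $X\to[0,1]$, and each closed lower set is the zero set of a continuous nondecreasing function $X\to[0,1]$.

This is the notion used by Minguzzi (2013), without a separation axiom that we do not need. It holds in the following cases.

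- **Any preorder on a discrete space.** Use indicator functions.
- **Any normed space preordered by a convex cone.** Use truncated distances, which are monotone by translation invariance.
- **Any sublattice of a normed lattice.** Truncated distances work again. If $x\le y$ and $z$ lies in an upper set, then so does $z\vee y$, and $\|y-z\vee y\|\le\|x-z\|$. Lower sets are treated dually.
- **Any closed preorder on a locally compact second countable Hausdorff space** (Minguzzi, 2013).

Call $(\alpha,\beta)$ an *admissible pair* if both functions are nondecreasing, $\alpha:X\to[-\infty,+\infty)$ is upper semicontinuous, $\beta:X\to(-\infty,+\infty]$ is lower semicontinuous, and $\alpha\le\beta$. Suppose that $X$ is perfectly normally preordered. Enumerate the rationals as $r_1,r_2,\dots$, and take functions $\zeta_n$ and $\zeta_n'$ as in Definition 2 with zero sets $\{\alpha\ge r_n\}$ and $\{\beta\le r_n\}$. In place of (3), use

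$$A_t=\sum_{n:\,r_n<t}2^{-n}\zeta_n,\qquad B_t=\sum_{n:\,r_n>t}2^{-n}\zeta'_n.\tag{6}$$

**Theorem 3.** *Let $X$ be perfectly normally preordered and have a continuous utility function $u:X\to(0,1)$. A real function on an arbitrary subset of $X$ has a continuous strictly increasing extension to $X$ if and only if it is strongly separably increasing. One such extension is $S(x,u(x))$, where $S$ is given by (4) and (6) for the pair $(\overline a,\underline b)$.*

For discrete $X$ this is Chebotarev's criterion. There $A_t$ and $B_t$ may be taken to be indicator functions, and the formula becomes $\arctan F=(1-u)\arctan a+u\arctan b$. The theorem also covers nonseparable spaces such as $\ell^\infty$ and $L^\infty[0,1]$.

For compact sets, no normality assumption is needed.

**Theorem 4.** *For a preorder on a Hausdorff space $X$, the following are equivalent:*

*(a) every continuous strictly increasing function on a compact subset of $X$ has a continuous strictly increasing extension to $X$;*

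*(b) $X$ has a continuous utility function, and whenever $x\not\le y$ there is a continuous nondecreasing $v:X\to\mathbb R$ with $v(x)>v(y)$.*

We return to smoothness, now in the Fréchet sense. For a strongly separably increasing $f$, all continuous nondecreasing extensions agree on the closed set $Z=\{\overline a=\underline b\}$, which we call the *forced set*. In $\mathbb R^k$ it equals $Q$, as the proof of Theorem 1 shows.

**Theorem 5.** *Let $X$ be a separable Banach space preordered by a closed convex cone $K$, and let $1\le m\le\infty$. The following are equivalent:*

*(a) every strongly separably increasing function on a subset of $X$ has a continuous strictly increasing extension that is $C^m$ off the forced set;*

*(b) there is a nondecreasing $C^m$ function $\psi:X\to[0,1]$ that equals $1$ near $0$ and vanishes wherever $\operatorname{dist}(x,K)\ge1$.*

**Corollary 3.** *With the usual orders, these conditions hold in $\mathbb R^k$ and in $c_0$ for all $m$. In a separable infinite-dimensional space $L^p(\mu)$, $1\le p<\infty$, they hold if and only if $m<p$.*

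When $p$ is not an even integer, the negative part also follows from the classical nonexistence of smooth bump functions. For even $p$, the space has $C^\infty$ partitions of unity, so the obstruction comes from monotonicity.

## 6. Proofs

We begin with the general results of Section 5 and then deduce those for $\mathbb R^k$.

**Lemma 1.** *Let $(\alpha,\beta)$ be an admissible pair on a perfectly normally preordered space. Define $S$ by (4), using either (6) or, in a normed space, (3) with $(\alpha,\beta)$ in place of $(\overline a,\underline b)$. Then $S$ is finite and continuous on $X\times(0,1)$, and $\alpha(x)\le S(x,\lambda)\le\beta(x)$. If $x\le y$ and $\lambda\le\mu$, then $S(x,\lambda)\le S(y,\mu)$. This inequality is strict if also $\lambda<\mu$ and $\alpha(x)<\beta(y)$.*

**Proof.** We use only the following properties, which hold for both choices. The functions $A_t$ and $B_t$ are continuous and nonnegative. The value $A_t(x)$ is nonincreasing in $x$ and nondecreasing in $t$, and the reverse holds for $B_t(x)$. Finally,
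$$A_t(x)=0\iff t\le\alpha(x),\qquad B_t(x)=0\iff t\ge\beta(x).$$

Let $\varphi_t(x,\lambda)$ be the first fraction in (4). It is defined unless $t=\alpha(x)=\beta(x)$, takes values in $[0,1]$, and is nonincreasing in $t$. It is positive for $t<\beta(x)$ and less than $1$ for $t>\alpha(x)$. Hence the integral lies in $(0,\pi)$, and $S$ is finite. Since $\varphi_t=1$ for $t<\alpha(x)$ and $\varphi_t=0$ for $t>\beta(x)$, we have $\alpha\le S\le\beta$.

To prove continuity at $(x,\lambda)$, divide the line into finitely many intervals of measure at most $\varepsilon$ for $dt/(1+t^2)$. Choose the division points so that $\varphi_t(x,\lambda)$ is defined at each of them. Near $(x,\lambda)$, form the upper and lower sums from the values at these points, with $1$ at $-\infty$ and $0$ at $+\infty$. The two sums are continuous, enclose the integral, and differ by at most $\varepsilon$. Thus $S$ is continuous.

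Where both sides are defined, $\varphi_t(x,\lambda)\le\varphi_t(y,\mu)$ is equivalent to
$$\lambda(1-\mu)B_t(x)A_t(y)\le\mu(1-\lambda)B_t(y)A_t(x).$$
This holds for $x\le y$ and $\lambda\le\mu$. It is strict if $\lambda<\mu$ and $\alpha(x)<t<\beta(y)$. Integration completes the proof. ∎

**Proof of Theorem 3.** A continuous strictly increasing extension $F$ satisfies $\overline a\le F\le\underline b$, which gives both conditions of Definition 1.

Conversely, under these conditions $(\overline a,\underline b)$ is admissible. By Lemma 1, $F(x)=S(x,u(x))$ is continuous and strictly increasing. On $P$ we have $f\le\overline a\le F\le\underline b\le f$. ∎

**Lemma 2.** *Let $P$ be a compact subset of $\mathbb R^k$ or of $[0,1]^{\mathbb N}$, ordered coordinatewise, and let $f:P\to\mathbb R$ be continuous and nondecreasing. Then the pair $(a,b)$ in (1) is admissible, and its finite values are attained. If $f$ is strictly increasing, it is strongly separably increasing.*

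**Proof.** The extrema in (1) are taken over compact sets. The set $\{a\ge t\}$ is the upper set generated by the compact set $\{f\ge t\}$, so it is closed. The same argument applies to $b$, and $a\le b$ by monotonicity of $f$. Thus $(a,b)$ is admissible and equals $(\overline a,\underline b)$.

If $x<y$ and both $a(x)$ and $b(y)$ are finite, they equal $f(p)$ and $f(q)$ with $p\le x<y\le q$. This gives the last claim. ∎

**Proof of Theorem 4.** Assume (a). Extension from the empty set gives a continuous utility function. If $x\not\le y$, extend the function on $\{x,y\}$ with $f(x)=1$ and $f(y)=0$.

Assume (b). Let $u:X\to(0,1)$ be a continuous utility function, and let $f$ be continuous and strictly increasing on a compact set $P$. The set
$$\Sigma=\{(p,q)\in P^2:f(p)>f(q)\}\cup\{(p,q)\in P^2:f(p)\ge f(q),\ u(p)<u(q)\}$$
is $\sigma$-compact, and $p\not\le q$ for each of its pairs. Hence there are continuous nondecreasing functions $v_1,v_2,\dots:X\to[0,1]$ such that every $(p,q)\in\Sigma$ satisfies $v_n(p)>v_n(q)$ for some $n$.

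Put $T=(u,v_1,v_2,\dots):X\to[0,1]^{\mathbb N}$. For $p,q\in P$,
$$T(p)\le T(q)\ \Longrightarrow\ f(p)\le f(q),\quad\text{with strict inequality if }u(p)<u(q).\tag{7}$$
Therefore $f=f'\circ T$ on $P$ for a nondecreasing function $f'$ on $T(P)$. This function is continuous, because $T:P\to T(P)$ is a quotient map.

With the norm $\sum2^{-n}|y_n|$, the cube is a sublattice of a normed lattice. By Lemma 2, we may apply Lemma 1 to the bounds $(a',b')$ of $f'$. Then $F(x)=S(T(x),u(x))$ is a continuous nondecreasing extension of $f$.

Let $x<y$. If $a'(T(x))$ and $b'(T(y))$ are finite, they equal $f(p)$ and $f(q)$ with $T(p)\le T(x)\le T(y)\le T(q)$. Then $u(p)<u(q)$, so (7) gives $a'(T(x))<b'(T(y))$. This inequality is trivial if either side is infinite. Lemma 1 now gives $F(x)<F(y)$. ∎

**Lemma 3.** *Let $X$ be as in Theorem 5 and satisfy its condition (b). Let $(\alpha,\beta)$ be admissible, let $\Omega=\{\alpha<\beta\}$, and let $u:X\to(0,1)$ be a $C^m$ utility function. There is a continuous nondecreasing $F$ with $\alpha\le F\le\beta$ such that:*

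*(i) $F$ is $C^m$ and $\alpha<F<\beta$ on the open set $\Omega$;*

*(ii) $F(x)<F(y)$ whenever $x<y$ and $\alpha(x)<\beta(y)$;*

*(iii) if $X=\mathbb R^k$ with the usual order and $u$ has positive partial derivatives, then so does $F$ on $\Omega$.*

**Proof.** By Lemma 1, the functions $G_i=S(\cdot,i/5)$, $1\le i\le4$, are continuous and nondecreasing. They coincide off $\Omega$, and $\alpha<G_1<G_2<G_3<G_4<\beta$ on $\Omega$. We first insert a function between $G_1$ and $G_2$.

In $X\times\mathbb R$, consider the open sets $O_+=\{t<G_2(x)\}$ and $O_-=\{t>G_1(x)\}$. Their union $O$ contains $\Omega\times\mathbb R$.

Given $(z,s)\in O_+$, choose $s'>s$ and $r>0$ such that $G_2>s'$ on the open ball of radius $r$ about $z$. If $\psi((x-z)/r)>0$, then $x$ lies above a point of this ball, so $G_2(x)>s'$. Take a smooth $\eta:\mathbb R\to[0,1]$ that equals $1$ near $s$ and vanishes on $[s',\infty)$. Then
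$$\theta(x,t)=\psi\big((x-z)/r\big)\,\eta(t)$$
is nondecreasing in $x$, equals $1$ near $(z,s)$, and vanishes off $O_+$. Call it a function of the first kind. Using $\psi((z-x)/r)$, we obtain for each point of $O_-$ a function of the second kind. It is nonincreasing in $x$, equals $1$ near that point, and vanishes off $O_-$.

By separability, there is a sequence $\theta_j$ of these functions such that the interiors of the sets $\{\theta_j=1\}$ cover $O$. The products $\theta_j\prod_{i<j}(1-\theta_i)$ form a locally finite partition of unity on $O$. Let $\epsilon_j=1$ for the first kind and $\epsilon_j=0$ for the second, and put
$$\Psi=\sum_j\epsilon_j\theta_j\prod_{i<j}(1-\theta_i).$$
Then $0\le\Psi\le1$ and $\Psi$ is $C^m$ on $O$. Also $\Psi=1$ for $t<G_1(x)$, and $\Psi=0$ for $t>G_2(x)$.

Each partial sum is obtained from $0$ by finitely many operations $R\mapsto\epsilon_j\theta_j+(1-\theta_j)R$. The result of one operation is $1-(1-\theta_j)(1-R)$ for the first kind and $(1-\theta_j)R$ for the second. Both operations preserve the class of $[0,1]$-valued functions that are nondecreasing in $x$. Hence $\Psi$ is nondecreasing in $x$.

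It follows that
$$F_1(x)=\int_{\mathbb R}\big(\Psi(x,t)-1_{\{t<0\}}\big)\,dt$$
is nondecreasing and lies between $G_1$ and $G_2$. Near a point of $\Omega$, it equals $c+\int_c^{c'}\Psi(x,t)\,dt$ for fixed $c$ and $c'$, so it is $C^m$ there. At points outside $\Omega$, it is continuous because $G_1$ and $G_2$ coincide there.

Construct $F_2$ between $G_3$ and $G_4$ in the same way, and set $F=(1-u)F_1+uF_2$. This gives (i). For $x\le y$,
$$\begin{aligned}F(y)-F(x)={}&(1-u(y))\big(F_1(y)-F_1(x)\big)+u(x)\big(F_2(y)-F_2(x)\big)\\&+\big(u(y)-u(x)\big)\big(F_2(y)-F_1(x)\big),\end{aligned}$$
and all three terms are nonnegative. The difference $F_2(y)-F_1(x)$ is positive if $x$ or $y$ lies in $\Omega$, and equals $\beta(y)-\alpha(x)$ otherwise. This proves monotonicity and (ii). Finally, $\partial_iF\ge(F_2-F_1)\partial_iu$ on $\Omega$, which proves (iii). ∎

**Proof of Theorem 5.** Let $(\xi_n)$ be weak\* dense in the set of functionals of norm at most $1$ that are nonnegative on $K$, and put $\xi=\sum2^{-n}\xi_n$. If $x<y$, then $x-y\notin K$, and the Hahn–Banach theorem gives $\xi_n(y-x)>0$ for some $n$. Thus $u=(1+e^{-\xi})^{-1}$ is a $C^\infty$ utility function. Lemma 3, applied to $(\overline a,\underline b)$, shows that (b) implies (a).

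Conversely, assume (a) and put $d(x)=\operatorname{dist}(x,K)$. The functions
$$u+2\big(\max\{1-d,0\}\big)^j,\qquad j=1,2,$$
are continuous utility functions that agree exactly on $P=K\cup\{d\ge1\}$. Their common restriction $f$ is therefore strongly separably increasing, with forced set $P$.

Let $F$ be the extension given by (a). Then $F>2$ on $K$ and $F<1$ on $\{d\ge1\}$. Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $\psi=\chi\circ F$ is locally constant near $P$ and $C^m$ off $P$, so it satisfies (b). ∎

**Proof of Corollary 3.** In $\mathbb R^k$ and $c_0$, with the maximum norm, take $\psi(x)=\prod_j\chi(x_j)$. Here $\chi$ is smooth and nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[-1/2,\infty)$. Locally, only finitely many factors differ from $1$.

In $L^p$ we have $\operatorname{dist}(x,K)=\|x^-\|$, where $x^-=\max\{-x,0\}$. Let $m<p$. For $r\le m$, the $r$th derivative of $s\mapsto(s^-)^p$ is a multiple of $(s^-)^{p-r}$. The map $x\mapsto(x^-)^{p-r}$ is continuous from $L^p$ to $L^{p/(p-r)}$. By Taylor's formula and Hölder's inequality, $x\mapsto\|x^-\|^p$ is therefore $C^m$. Thus $\psi(x)=\chi(-\|x^-\|^p)$ satisfies (b).

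Now let $m\ge p$, and suppose that $\psi$ exists. Put $n=\lceil p\rceil\le m$. Choose nonnegative unit vectors $e_1,e_2,\dots$ with disjoint supports. The function $\Theta(x)=\psi(x)\psi(-x)$ is $C^n$, equals $1$ at $0$, and vanishes for $\|x\|\ge2$. We claim that for every $x$,
$$\limsup_{j\to\infty}\big|\Theta(x+\delta e_j)+\Theta(x-\delta e_j)-2\Theta(x)\big|=o(\delta^p)\quad\text{as }\delta\downarrow0.\tag{8}$$

First recall the classical fact that $L(e_j,\dots,e_j)\to0$ for each bounded $r$-linear form $L$ with $1\le r<p$. To see it, fix a finite set $J$, let $\sigma_j$ be the sign of $L(e_j,\dots,e_j)$, and take independent random signs $\varepsilon_{ij}$. Put
$$y_i=\sum_{j\in J}\varepsilon_{ij}e_j\quad(i<r),\qquad y_r=\sum_{j\in J}\sigma_j\varepsilon_{1j}\cdots\varepsilon_{r-1,j}\,e_j.$$
Then $\sum_{j\in J}|L(e_j,\dots,e_j)|=\mathbb E\,L(y_1,\dots,y_r)\le\|L\|\,|J|^{r/p}$, which proves the fact.

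For $w\in C^n$, Taylor's formula reads
$$w(x+\delta e_j)=\sum_{r=0}^n\delta^rw_{r,j}(x)+o(|\delta|^n),$$
uniformly in $j$. The coefficients are bounded in $j$, and those with $1\le r<p$ tend to $0$. The odd terms cancel in (8), and a term with $r>p$ is $o(\delta^p)$. This proves (8) unless $p=n$ is even.

If $p$ is even, substitute the expansion of $\psi$ into
$$\psi(x-\delta e_j)\le\psi(x)\le\psi(x+\delta e_j).$$
The term $\delta^p\psi_{p,j}(x)$ is the same on the left and on the right, so $\delta^p\limsup_j|\psi_{p,j}(x)|=o(\delta^p)$. Hence $\psi_{p,j}(x)\to0$ for every $x$. By the product rule, $\Theta_{p,j}(x)\to0$, and (8) follows in this case too.

Put $c=3^{-p}$. Call $\delta\in(0,1]$ *good at $x$* if
$$\max_\pm\Theta(x\pm\delta e_j)\ge\Theta(x)-c\delta^p$$
for infinitely many $j$. By (8), all small $\delta$ are good at $x$.

Start at $x_0=0$. At $x_i$, choose a good $\delta_i$ exceeding half the supremum of the good values. Put $x_{i+1}=x_i\pm\delta_ie_{j_i}$, with an index $j_i$ larger than all previous ones and a sign for which the displayed inequality holds. Then $\Theta(x_i)\ge1-c\|x_i\|^p$ for all $i$.

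If $\|x_i\|<2$, then $\|x_{i+1}\|<3$, so $\Theta(x_{i+1})>0$ and $\|x_{i+1}\|<2$. Thus $\sum\delta_i^p\le2^p$. It follows that $\delta_i\to0$ and that $x_i$ converges to some $x$.

The function $\Theta$ is Lipschitz near $x$. By (8), we can choose $\delta$ so small that $\Theta$ is Lipschitz on the ball of radius $2\delta$ about $x$, and the inequality defining goodness holds at $x$ with $c/2$ in place of $c$. Then $\delta$ is good at $x_i$ for all large $i$. This gives $\delta_i>\delta/2$, a contradiction. ∎

In the remaining proofs, $X=\mathbb R^k$ and $u(x)=(1+e^{-x_1-\dots-x_k})^{-1}$, except in the formula of Theorem 1. By Corollary 3, Lemma 3 applies with $m=\infty$.

**Lemma 4.** *Let $G$ be continuous and strictly increasing on $\mathbb R^k$, and let $E$ be closed. The bounds (2) of $G|_E$ satisfy $\overline a_E\le G\le\underline b_E$. Both inequalities are equalities on $E$ and are strict off $E$.*

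**Proof.** Only strictness needs proof. Let $x\notin E$, and take $r>0$ with $\|z-x\|_\infty\ge r$ for all $z\in E$. If $z\in E$ and $z\le x+\varepsilon\mathbf 1$ with $\varepsilon<r$, then $z_i\le x_i-r$ for some $i$. Hence $z\le x+\varepsilon\mathbf 1-re_i$, where $e_i$ is the $i$th coordinate vector. Letting $\varepsilon\downarrow0$ gives
$$\overline a_E(x)\le\max_iG(x-re_i)<G(x).$$
The other inequality is symmetric. ∎

**Lemma 5.** *Let $Q\subseteq\mathbb R^k$ be closed and $1\le m\le\infty$. Let $H$ be continuous on $\mathbb R^k$, strictly increasing on $Q$, and $C^m$ with positive partial derivatives off $Q$. There is $R\in C^m(\mathbb R^k)$, vanishing on $Q$ with its derivatives of order at most $m$, such that $F=H+R$ is strictly increasing on $\mathbb R^k$ and real analytic with positive partial derivatives off $Q$.*

**Proof.** We use Whitney's approximation theorem (Whitney, 1934, Lemma 6). If $\Omega$ is open, $H\in C^m(\Omega)$, and $\varepsilon:\Omega\to(0,\infty)$ is continuous, then some real analytic $F$ on $\Omega$ satisfies
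$$|D^\gamma(F-H)(x)|<\varepsilon(x)\quad\text{for }x\in\Omega\text{ and }|\gamma|\le\min\{m,1/\varepsilon(x)\}.$$
Apply it on $\Omega=\mathbb R^k\setminus Q$ with
$$\varepsilon=\min\big\{1,\ \partial_1H,\dots,\partial_kH,\ e^{-1/\operatorname{dist}(\cdot,Q)}\big\}.$$
Then $F$ has positive partial derivatives on $\Omega$. Near $Q$, each derivative of $R=F-H$ of order at most $m$ is $O(\operatorname{dist}(\cdot,Q)^2)$. By induction on the order, $R$ extended by zero is $C^m$, and its derivatives vanish on $Q$.

Let $x<y$. If the segment from $x$ to $y$ misses $Q$, then $F(x)<F(y)$. Otherwise, let $p$ and $q$ be its first and last points in $Q$. Then $F(x)\le F(p)\le F(q)\le F(y)$, and each inequality is strict unless its two points coincide. ∎

**Proof of Theorem 1.** The equivalence of (a) and (b), together with the formula, follows from Theorem 3 and Lemma 1. Clearly (c) implies (a).

Let $G$ be an extension as in (a). The forced set $Z$ is closed and contains $P$. Off $Q$, Lemma 4 gives $\overline a\le\overline a_Q<\underline b_Q\le\underline b$. Hence $Z=Q$. Lemma 3 gives a continuous strictly increasing extension that is $C^\infty$ with positive partial derivatives off $Q$. Lemma 5 then gives (c). ∎

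**Proof of Theorem 2.** Necessity follows from Theorem 1 and from restricting $F$. For sufficiency we may assume $P\ne\emptyset$. Let $G$ be a continuous strictly increasing extension of $f$.

(a) By continuity, $g=G$ on $Q$. Let $W\supseteq Q$ be an open subset of the domain of $g$. We first construct $H_W\in C^m(\mathbb R^k)$ that equals $g$ near $Q$ and whose partial derivatives are nonnegative everywhere and positive off $W$.

Put $E=\mathbb R^k\setminus W$. Since $E$ and $Q$ are disjoint, Lemma 4 gives $\overline a_E<\underline b_Q$ and $\overline a_Q<\underline b_E$ everywhere. Both pairs are admissible. Repeated use of Lemma 3 gives $C^\infty$ functions with positive partial derivatives such that
$$\overline a_E<L_0<L_1<\underline b_Q,\qquad \overline a_Q<U_0<U_1<\underline b_E.$$
In particular,
$$L_1<g<U_0\ \text{ on }Q,\qquad U_1<L_0\ \text{ on }E.\tag{9}$$

Let $w$ be a smooth probability density supported in $[0,1]$ with mean $1/2$. Write $L_s=(1-s)L_0+sL_1$ and $U_s=(1-s)U_0+sU_1$. On $W$, put
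$$M=\int_0^1\max\{g,L_s\}\,w(s)\,ds,\qquad H_W=\int_0^1\min\{M,U_s\}\,w(s)\,ds.$$
The function $\rho(r)=\int\max\{r,s\}w(s)\,ds$ is smooth, since $\rho''=w$, and
$$M=L_0+(L_1-L_0)\,\rho\!\left(\frac{g-L_0}{L_1-L_0}\right).$$
Thus $M$ is $C^m$, and so is $H_W$ by the same argument. Both are nondecreasing on every ball contained in $W$.

By (9), $H_W=g$ near $Q$. At points of $W$ where $U_1<L_0$, we have $M\ge L_0>U_1$ and hence $H_W=U_{1/2}$. The open set $\{U_1<L_0\}$ contains $E$. Setting $H_W=U_{1/2}$ on this set completes the construction.

Apply it to the sets $W_n$ of points in the domain of $g$ at distance less than $1/n$ from $Q$. Choose $c_n>0$ with $\sum c_n=1$, decreasing so fast that $H=\sum c_nH_{W_n}$ converges locally uniformly together with each derivative of order at most $m$. Then $H$ has the same values and derivatives as $g$ on $Q$. It is strictly increasing on $Q$, where it equals $G$. Its partial derivatives are positive off $Q$, since each such point lies outside some $W_n$. Lemma 5 gives the required $F$.

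(b) Shrink the given neighborhoods so that the local functions have positive partial derivatives throughout. On their union, form $g=\sum\theta_jg_j$, where the $g_j$ are local functions and $(\theta_j)$ is a subordinate locally finite smooth partition of unity.

Each $g_j$ equals $G$ at the points of $Q$ in its domain, and $\sum\nabla\theta_j=0$. Therefore $g=G$ and $\nabla g=\sum\theta_j\nabla g_j$ on $Q$. So $g$ has positive partial derivatives on a neighborhood of $Q$. The extension given by (a) has positive partial derivatives both on and off $Q$. ∎

**Proof of Corollary 1.** By Lemma 2, every continuous function on $P$ is strongly separably increasing. Theorem 1 gives (a).

For necessity in (b), extend the zero function. For sufficiency, let $h$ have positive partial derivatives and vanish on $P$ near $q$. Given $g\in C^m(\mathbb R^k)$, the function $g+Ch$ satisfies the local condition of Theorem 2(b) at $q$ when $C$ is large. ∎

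**Proof of Corollary 2.** If $F$ exists, then $\partial_iF\ge0$ and all derivatives of $F-g$ vanish on $P$. Taylor's formula gives (5).

For the converse, put $U=P+\mathbb R^k_+$ and $D=P-\mathbb R^k_+$. These are closed semialgebraic sets with $U\cap D=P$. Let
$$d(x)=\max\{\operatorname{dist}(x,U),\operatorname{dist}(x,D)\},\qquad N=\{x:\operatorname{dist}(x,P)\le1\}.$$
The continuous semialgebraic functions $d$ and $\operatorname{dist}(\cdot,P)$ have the same zeros on the compact semialgebraic set $N$. By the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7), there are $C,\tau>0$ such that $\operatorname{dist}(x,P)\le Cd(x)^\tau$ on $N$.

For $j\ge1$, let $c_j$ be the maximum of $\max\{0,-\partial_1g,\dots,-\partial_kg\}$ over $\{x\in N:d(x)\le2^{1-j}\}$. By (5), $c_j=O(2^{-jn})$ for every $n$.

Fix a smooth probability density supported in the unit ball, and rescale it to radius $2^{-j-2}$. Convolve it with the indicator function of $\{\operatorname{dist}(\cdot,D)>2^{-j-1}\}$ to obtain $\phi_j$. This function is nondecreasing, vanishes near $D$, and equals $1$ where $\operatorname{dist}(x,D)>2^{-j}$. Its derivatives of order $n$ are $O(2^{jn})$. Define a nonincreasing $\tilde\phi_j$ from $U$ in the same way. Then
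$$R=\sum_{j\ge1}c_j\big(u\phi_j-(1-u)\tilde\phi_j\big)$$
is $C^\infty$ and vanishes on $P$ with all its derivatives. Moreover,
$$\partial_iR\ge\partial_iu\sum_jc_j(\phi_j+\tilde\phi_j).$$

For $x\in N\setminus P$, choose $j\ge1$ with $2^{-j}<d(x)\le2^{1-j}$. Then $\partial_ig(x)\ge-c_j$ and $\partial_iR(x)\ge\kappa c_j$, where $\kappa=\min_i\min_N\partial_iu>0$. On $P$ we have $\partial_ig\ge0$ by (5). Thus $g+R/\kappa$ has nonnegative partial derivatives on $N$. By Lemma 2, $g|_P$ is strongly separably increasing, and Theorem 2(a) gives $F$. ∎

## References

Azagra, D. and C. Mudarra, 2019, Smooth convex extensions of convex functions, Calculus of Variations and Partial Differential Equations 58, article 84.

Bernard, P. and S. Suhr, 2018, Lyapounov functions of closed cone fields: from Conley theory to time functions, Communications in Mathematical Physics 359, 467–498.

Bochnak, J., M. Coste and M.-F. Roy, 1998, Real Algebraic Geometry (Springer, Berlin).

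Bonic, R. and J. Frampton, 1966, Smooth functions on Banach manifolds, Journal of Mathematics and Mechanics 15, 877–898.

Bosi, G. and M. Zuanon, 2023, Lifting theorems for continuous order-preserving functions and continuous multi-utility, Axioms 12, article 123.

Chebotarev, P., 2005, Extending utility representations of partial orders, arXiv:math/0508199.

Chebotarev, P., 2023, Updating utility functions on preordered sets, Mathematics 11, article 4688.

Evren, Ö. and F. Hüsseinov, 2021, Extension of monotonic functions and representation of preferences, Mathematics of Operations Research 46, 1430–1451.

Fefferman, C., 2006, Whitney's extension problem for $C^m$, Annals of Mathematics 164, 313–359.

Hüsseinov, F., 2010, Monotonic extension, Working Paper 10-04, Department of Economics, Bilkent University.

Hüsseinov, F., 2021, Extension of strictly monotonic functions and utility functions on order-separable spaces, Linear and Nonlinear Analysis 7, 9–18.

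Kurzweil, J., 1954, On approximation in real Banach spaces, Studia Mathematica 14, 214–231.

Minguzzi, E., 2013, Normally preordered spaces and utilities, Order 30, 137–150.

Nachbin, L., 1965, Topology and Order (Van Nostrand, Princeton).

Ok, E.A., 2023, Monotonic extensions of Lipschitz maps, arXiv:2305.00511.

Wells, J.C., 1973, Differentiable functions on Banach spaces with Lipschitz derivatives, Journal of Differential Geometry 8, 135–152.

Whitney, H., 1934, Analytic extensions of differentiable functions defined in closed sets, Transactions of the American Mathematical Society 36, 63–89.
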